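# Ranking from Pairwise Comparisons: Fluctuations and Bias of the MLE in General Graphs and Graphs with Locality

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies maximum likelihood estimation (MLE) of the scores in the Bradley-Terry-Luce (BTL) model. Chen (2023) bounded the pairwise errors of the MLE by an effective-resistance term plus a residual term, under a self-consistency condition. We replace this bound by an expansion. Consider any graph whose edges have effective resistance at most $c/\log n$. Then either the MLE errs by a constant on some edge with high probability, or its error is a *deterministic* vector plus a fluctuation of Cramér-Rao size in every direction. The fluctuation has no residual term and no dynamic-range factor, however large the deterministic vector is. We identify that vector through an electrical-network equation, and give deterministic criteria for the second alternative. For grids with locality, we settle Chen's question about the MLE in the sparsest regime. The residual has worst-case order (diameter)/(comparisons per item), capped at a constant in two dimensions. This determines exactly when the MLE attains the conjectured rates.

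## 1 Introduction

We consider $n\ge2$ items with scores $\theta^\star\in\mathbb R^n$ summing to zero, and a connected comparison graph $G=(V,E)$. Orient the edges arbitrarily. For $e=(i,j)$, put $b_e=\mathbf e_i-\mathbf e_j$ and $x_e=\theta_i^\star-\theta_j^\star$. The pair $e$ is compared $L_e$ times. All outcomes are independent, and $i$ wins with probability $\sigma(x_e)$, where $\sigma(x)=1/(1+\mathrm e^{-x})$.

The Fisher information is the Laplacian
$$H=\sum_{e\in E}w_eb_eb_e^\top,\qquad w_e=L_e\sigma'(x_e).$$
The Cramér-Rao bound for $\theta_k^\star-\theta_\ell^\star$ is the effective resistance $\Omega_{k\ell}=(\mathbf e_k-\mathbf e_\ell)^\top H^\dagger(\mathbf e_k-\mathbf e_\ell)$. Write $\Delta=\theta^{\mathsf{MLE}}-\theta^\star$ for the error of the centered, unregularized MLE, and let $\kappa_E=\exp(\max_e|x_e|)$.

Our starting point is [Che23, Theorem 1]. Let $C_0$ be a large constant, and suppose that numbers $B_{k\ell},Q_{k\ell}$ satisfy
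$$B_{k\ell}\ge C_0\sqrt{\kappa_E\Omega_{k\ell}\log\tfrac n\delta},\qquad Q_{k\ell}\ge\sum_eL_eB_e^2\,\big|b_e^\top H^\dagger(\mathbf e_k-\mathbf e_\ell)\big|,\qquad Q_e\le4B_e\ \ (e\in E).\tag{1}$$
The theorem states that, with probability at least $1-\delta$, the error $|\Delta_k-\Delta_\ell|$ is at most $B_{k\ell}$ on edges and at most $B_{k\ell}/2+Q_{k\ell}/8$ on other pairs. It does not say whether the residual $Q_{k\ell}$ reflects a real error, or how the MLE behaves when the residual dominates. Both questions matter for the following graphs.

**Definition 1.** For $d\in\{1,2\}$, the grid $\mathsf{Grid}_d(n,r,p)$ has node set $\{1,\dots,n^{1/d}\}^d$. Each pair at $\ell_1$ distance at most $r$ is an edge independently with probability $p$. We take $r$ to be an integer with $1\le r\le n^{1/d}$.

With $L$ comparisons per edge, put
$$D=r^dpL,\qquad M=\frac{n^{1/d}}r,\qquad \varepsilon_{\mathsf{CR}}=\sqrt{\frac{\log n}{D}}\cdot\begin{cases}\sqrt{n/r^2+1},&d=1,\\ \sqrt{(\log n)/r^2+1},&d=2.\end{cases}\tag{2}$$
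Up to constants, $D$ is the number of comparisons per item and $M$ is the diameter of the full grid. For bounded $\kappa_E$, Chen proved that the MLE has error $O(\varepsilon_{\mathsf{CR}})$ when $p=1$ and $D\gtrsim n\log n$. The *sparsest regime*, where $D$ is only logarithmic in $n$, was posed there as the main open problem.

### 1.1 Main contributions

1. **General graphs.** We prove that, for every contrast $a$,
$$a^\top\Delta=a^\top\beta+a^\top\xi+O_{\mathbb P}\big(\eta\sqrt{a^\top H^\dagger a}\big).$$
Here $\beta$ is deterministic, $\xi$ is linear in the data with covariance exactly $H^\dagger$, and $\eta\le1$ is any accuracy that the MLE reaches *on the edges* with probability at least $\delta$ (Theorem 1). The only requirement on the graph is that its edge resistances be at most of order $\eta^2/\log n$.

   Theorem 2 gives deterministic criteria for the edgewise hypothesis. In the setting of (1) with $B_e\le1$, they remove $\sqrt{\kappa_E}$ from the main term, divide the residual by $\kappa_E\log(n/\delta)$, and show that the remaining residual is not random.

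2. **Graphs with locality.** Throughout the sparsest regime, we prove matching upper and lower bounds of order $M/D$ for the worst-case residual, capped at a constant when $d=2$ (Theorem 3). When $\varepsilon_{\mathsf{CR}}\to0$, the MLE therefore attains the rate $\varepsilon_{\mathsf{CR}}$ for all scores with bounded $\kappa_E$ **if and only if**
$$D\gtrsim\frac{n^2}{(n+r^2)\log n}\quad(d=1),\qquad D\gtrsim\frac{n}{(r^2+\log n)\log n}\quad(d=2).\tag{3}$$
Thus the answer to Chen's question is negative in general. For $d=1$, however, the *fluctuations* of the MLE attain the conjectured rate in the entire sparsest regime.

### 1.2 Related works

For Erdős-Rényi graphs, optimal entrywise bounds and linear expansions appear in [CFMW19, GSZ23]. Effective resistances were brought into BTL estimation in [HOS19], and into the analysis of the MLE in [Che23]. Explicit spectral conditions implying a version of (1) were found in [YCOM24].

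The closest results are two recent papers, stated here for bounded global dynamic range. Let $\lambda$ be the spectral gap of $H$.

- Han, Luo and Xu [HLX26] prove $|\Delta_k-\Delta_\ell|\lesssim\sqrt{\Omega_{k\ell}\log n}+(\log n)^2/\lambda$ when $\lambda\gg(\log n)^2$. They obtain asymptotic normality under a balancing condition that makes the residual negligible.
- Yang and Ma [YM26] prove $\|\Delta\|_\infty\lesssim(\log n)^{3/2}/\sqrt\lambda$ when $\lambda\gtrsim\log n$.

On grids $\lambda\lesssim D/M^2$, so both results need $D\gtrsim M^2\log n$. Our expansion needs no spectral gap, and it gives the limit law even when the residual diverges.

Several of our ideas have precedents. Chen observed that a bias of order $n/L$ accumulates on the path graph, where the MLE has a closed form, and left other graphs open [Che23, Section 4.2]. The leading term of our bias formula is the classical fixed-dimensional one [CM91]. Inflation of the logistic MLE in high dimensions is known for Gaussian designs [SC19]. We use self-concordance of the logistic loss [Bac10] and the entropy method for Bernoulli measures [BL98, BLM13]. Resistance-weighted lengths of electrical flows appear in [Che23, HLX26], and level-set bounds on flow lengths go back to [KM09].

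### 1.3 Notation

For $u\in\mathbb R^n$, let $\nabla_eu=b_e^\top u$ and
$$\|u\|_E=\max_{e\in E}|\nabla_eu|,\qquad\operatorname{osc}(u)=\max_{k,\ell}|u_k-u_\ell|,\qquad\|u\|_H^2=u^\top Hu.$$
If the MLE does not exist, we set $\|\Delta\|_E=\operatorname{osc}(\Delta)=\infty$. For $a\perp\mathbf 1$, let $\|a\|_*^2=a^\top H^\dagger a$. For $g\in\mathbb R^E$, let $\|g\|_w^2=\sum_ew_eg_e^2$. The edge resistances and their maximum are
$$R_e=\|b_e\|_*^2,\qquad\rho=\max_{e\in E}R_e.$$
The letters $c,C$ denote positive universal constants that may change between occurrences. The symbols $O(\cdot)$, $\lesssim$ and $\asymp$ hide such constants.

## 2 Preliminaries

### 2.1 The likelihood equation

Index the individual comparisons by $\alpha$. A comparison on edge $e$ has outcome $y_\alpha\in\{0,1\}$, noise $\epsilon_\alpha=y_\alpha-\sigma(x_e)$ and variance $z_\alpha=\sigma'(x_e)$. We also write $b_\alpha=b_e$ and $R_\alpha=R_e$. Define
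$$\xi=H^\dagger\sum_\alpha\epsilon_\alpha b_\alpha,\qquad\Phi(u)=\sum_eL_e\big(\sigma(x_e+\nabla_eu)-\sigma(x_e)\big)b_e\quad(u\perp\mathbf 1).$$
By convexity, the MLE exists exactly when $\Phi(\Delta)=H\xi$ has a solution. We will use the elementary relations
$$\sigma''(x)=-\sigma'(x)\tanh(x/2),\qquad|\sigma'''|\le\sigma',\qquad \mathrm e^{-|h|}\le\frac{\sigma'(x+h)}{\sigma'(x)}\le \mathrm e^{|h|}.\tag{4}$$

**Lemma 1.**

(a) We have $\Phi(u')-\Phi(u)=\widetilde H(u'-u)$, where $\widetilde H$ is the Laplacian with conductances
$$\widetilde w_e=L_e\int_0^1\sigma'\big(x_e+\nabla_eu+h\nabla_e(u'-u)\big)\,dh.$$
In particular, $\Phi$ is injective. If $\|u\|_E,\|u'\|_E\le m$, then $\mathrm e^{-m}\le\widetilde w_e/w_e\le \mathrm e^m$.

(b) For fixed $u_0$, the map $f\mapsto\|\Phi^{-1}(f)-u_0\|_E$, set to $\infty$ outside the image of $\Phi$, is continuous from $\mathbf 1^\perp$ to $[0,\infty]$.

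(c) If $\|u\|_E\le1/2$, then $\Phi(u)=Hu+\sum_ew_e\varphi_e(u)b_e$, where $\varphi_e$ is continuous and $|\varphi_e(u)|\le(\nabla_eu)^2$.

*Proof.* Parts (a) and (c) follow from Taylor's formula and (4). By the inverse function theorem, the image of $\Phi$ is open in $\mathbf 1^\perp$ and $\Phi^{-1}$ is continuous on it. If $f_j\to f$ and a subsequence of the preimages is bounded in the norm $\|\cdot\|_E$, then $f$ lies in the image by compactness. This proves (b). ∎

### 2.2 Graph Laplacian and electrical flows

Let $\widetilde H$ be a Laplacian on $G$ with positive conductances $\widetilde w$. The unit current from $k$ to $\ell$ has voltages $v=\widetilde H^\dagger(\mathbf e_k-\mathbf e_\ell)$ and edge currents $\widetilde I_e^{k\ell}=\widetilde w_e\nabla_ev$. We drop the tilde when $\widetilde w=w$. The following properties are standard [LP16].

**Fact 1.**

- (Comparison) If $w/K\le\widetilde w\le Kw$, then $H/K\preceq\widetilde H\preceq KH$, and likewise for the pseudo-inverses.
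- (Maximum principle) $|v_i-v_j|\le v_k-v_\ell$ for all $i,j$.
- (Level cuts) If $\min_Sv\ge\max_{V\setminus S}v$, then the edges leaving $S$ carry total absolute current at most one.
- (Foster's identity) $\sum_ew_eR_e=n-1$.
- (Linear response) The vector $u=\widetilde H^\dagger\sum_e\widetilde w_eg_eb_e$ satisfies $u_k-u_\ell=\sum_e\widetilde I_e^{k\ell}g_e$ and $u^\top\widetilde Hu\le\sum_e\widetilde w_eg_e^2$.

### 2.3 Concentration

For a function $F$ of the outcome vector $y$, let $\partial_\alpha F$ be its value with $y_\alpha$ set to $1$ minus its value with $y_\alpha$ set to $0$. Put $\Gamma(F)=\sum_\alpha z_\alpha(\partial_\alpha F)^2$. Conditioning on the other outcomes gives
$$\mathbb E[\epsilon_\alpha F]=z_\alpha\,\mathbb E[\partial_\alpha F].\tag{5}$$
The next lemma is a variant of an inequality in [BL98]. Appendix A.1 contains a proof.

**Lemma 2.** Suppose that $\Gamma(F)\le\gamma^2$ and $\max_\alpha|\partial_\alpha F|\le\gamma\sqrt\rho$ at every $y$. Then
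$$\mathbb P(|F-\mathbb EF|\ge\gamma u)\le2\mathrm e^{-u^2/30}\qquad\text{for }0\le u\le\rho^{-1/2}.$$

## 3 Maximum likelihood estimation

We state the results for general graphs in Section 3.1 and for grids in Section 3.2. Sections 3.3–3.5 contain the proofs.

### 3.1 MLE in general graphs

Fix $0<\delta<1/2$ and put $\tau=\log(n/\delta)+|\log\rho|$. Note that $\rho\tau$ is small whenever $\rho\log(n/\delta)$ is small.

**Theorem 1.** There are universal constants $A,C$ such that the following holds for every connected graph, all sample sizes and all scores. Let $A\sqrt{\rho\tau}\le\eta\le1$, and suppose that
$$\mathbb P(\|\Delta\|_E\le\eta)\ge\delta.\tag{6}$$
Then there is a deterministic vector $\beta\perp\mathbf 1$ with the following properties.

(i) With probability at least $1-\delta$, the MLE exists and
$$\big|(\Delta_k-\Delta_\ell)-(\beta_k-\beta_\ell)\big|\le C\sqrt{\Omega_{k\ell}\log(n/\delta)}\qquad\text{for all }k,\ell.$$

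(ii) For each $a\perp\mathbf 1$ and $1\le h\le10\tau$, with probability at least $1-3\mathrm e^{-h}$, the MLE exists and
$$|a^\top(\Delta-\beta-\xi)|\le C\eta\sqrt h\,\|a\|_*.$$

(iii) We have $\|\beta\|_E\le5\eta$ and
$$\Phi(\beta)=\sum_ew_es_eb_e,\qquad\text{where}\quad\Big|s_e-\tfrac12R_e\tanh(x_e/2)\Big|\le C\eta R_e.\tag{7}$$

*Proof outline.* We view the MLE as a function on the Boolean cube. Wherever its edge errors are small, its discrete gradient is close to that of $\xi$. A truncated soft maximum of the edge errors therefore has a small gradient *everywhere*, and this turns (6) into an event of high probability. The same function supplies a cutoff under which every contrast concentrates. Averaging the likelihood equation under the cutoff gives (7). See Section 3.3. ∎

We call $\beta$ the bias; it is constructed as a truncated mean of $\Delta$. The theorem has the following consequences.

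- **The fluctuations have exactly the Cramér-Rao variance.** Consider any sequence of problems in which the hypotheses hold with $\eta\to0$. The independent summands of $a^\top\xi/\|a\|_*$ are bounded by $\sqrt\rho$. So (ii) and Lindeberg's theorem give, for any sequence of nonzero contrasts,
$$\frac{a^\top(\Delta-\beta)}{\|a\|_*}\Rightarrow N(0,1).\tag{8}$$
No relation between $a^\top\beta$ and $\|a\|_*$ is needed.

- **The bias is signed.** For $\eta\le1/10$, equation (7), Lemma 1(c) and linear response give
$$\beta_k-\beta_\ell=\frac12\sum_eI_e^{k\ell}R_e\tanh(x_e/2)+O\Big(\sum_e|I_e^{k\ell}|\big(\eta R_e+(\nabla_e\beta)^2\big)\Big).$$
This sign information is what makes lower bounds possible.

- **Edgewise accuracy obeys a zero-one law.** With probability at least $1-\delta$, we have $\|\Delta\|_E>\eta$ if (6) fails, and $\|\Delta\|_E\le C\eta$ if (6) holds. Any theorem that bounds the edge errors by $\eta$ with high probability implies (6).

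**Remark 1.** The scale $\rho\lesssim1/\log n$ is the threshold for existence in general. On a path with $\theta^\star=0$ and $L\le\frac12\log_2n$, some edge has unanimous outcomes with high probability, so the MLE does not exist. Also, (6) is not automatic: Appendix B shows that it can fail with $\rho\asymp n^{-1/2}$.

We next give deterministic criteria for (6). Let $C_1$ be a universal constant such that (7) implies $|s_e|\le C_1R_e$. Define
$$\Lambda_{k\ell}=\sup\Big\{\sum_f|\widetilde I_f^{k\ell}|R_f:\ \mathrm e^{-5}w\le\widetilde w\le \mathrm e^5w\Big\}.$$

**Theorem 2.** Assume $A\sqrt{\rho\tau}\le1$. Each condition below implies (6) with $\eta=1$, together with the stated bound on the bias.

(a) There are numbers $0\le K_e\le1/2$ with $\sum_f|I_f^e|(C_1R_f+K_f^2)\le K_e$ for all $e\in E$. Then, for all pairs,
$$|\beta_k-\beta_\ell|\le\sum_f|I_f^{k\ell}|(C_1R_f+K_f^2).$$

(b) We have $\Lambda_e\le c$ for all $e\in E$, where $c$ is a small universal constant. Then $|\beta_k-\beta_\ell|\le C\Lambda_{k\ell}$ for all pairs.

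(c) All true scores are equal. Then $\beta=0$.

The conditions in (a) and (b) concern only edges, so the bias between distant items may be arbitrarily large. Once (6) holds with $\eta=1$, part (i) allows Theorem 1 to be reapplied with $\eta\asymp\|\beta\|_E+\sqrt{\rho\tau}$, capped at one.

**Corollary 1.** Suppose that (1) holds with $C_0$ sufficiently large and $B_e\le1$ on $E$. The last condition is automatic if the $B_{k\ell}$ take their smallest admissible values. Then Theorem 1 applies, and with probability at least $1-\delta$,
$$|\Delta_k-\Delta_\ell|\le C\sqrt{\Omega_{k\ell}\log(n/\delta)}+\frac{Q_{k\ell}}{8\kappa_E\log(n/\delta)}\qquad\text{for all }k,\ell.$$

**Remark 2.** Theorem 1 also covers the fixed designs of [HLX26, YM26]. The deterministic estimate [HLX26, Lemma 3] states that $\sum_f|I_f^{k\ell}|R_f\le(12+8\log n)/\lambda$ in a connected network with spectral gap $\lambda$. By comparison, $\Lambda_{k\ell}\lesssim(\log n)/\lambda$. Since $\rho\le2/\lambda$, criterion (b) applies when $\lambda\ge C\log(n/\delta)$. If $\lambda/\log n\to\infty$, then (8) holds for every pair, with no balancing condition.

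### 3.2 MLE in graphs with locality

Recall $D$, $M$ and $\varepsilon_{\mathsf{CR}}$ from (2).

**Theorem 3.** There is a universal constant $C_2$ such that the following holds. Let $G=\mathsf{Grid}_d(n,r,p)$, $L_e=L$ and $\kappa_E\le3$, where $\kappa_E$ is taken over the full grid. Assume that $D\ge C_2\log n$, and that either $p=1$ or $r^dp\ge C_2\log n$. Each statement below holds with probability $1-O(n^{-10})$.

(i) *Upper bound.* Let $d=1$, or let $d=2$ and $D\ge C_2M$. For any fixed $\theta^\star$, there is a vector $\beta$, not depending on the comparison outcomes, such that
$$\operatorname{osc}(\Delta-\beta)\le C\varepsilon_{\mathsf{CR}},\qquad\operatorname{osc}(\beta)\le C\,\frac{M+\log n}D.$$
In particular, $\operatorname{osc}(\Delta)\le C(\varepsilon_{\mathsf{CR}}+M/D)$.

(ii) *Lower bound.* Let $\theta_i^\star=i_1/r$ up to centering, where $i_1$ is the first coordinate of node $i$. Then
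$$\operatorname{osc}(\Delta)\ge\begin{cases}cM/D-C\varepsilon_{\mathsf{CR}},&d=1,\\ \min\{c,\ cM/D-C\varepsilon_{\mathsf{CR}}\},&d=2.\end{cases}$$

*Proof outline.* An isoperimetric argument bounds $\Lambda_{k\ell}$, and Theorem 2(b) then gives the upper bound. For the lower bound, we test (7) against a vector close to $\theta^\star$, so that the leading contributions of all edges have the same sign. See Section 3.5. ∎

We note two implications.

- When $\varepsilon_{\mathsf{CR}}\to0$, the MLE attains this rate for all admissible scores if and only if $M/D\lesssim\varepsilon_{\mathsf{CR}}$. This is condition (3). For $d=1$ and $r\le\sqrt n$, the requirement $D\gtrsim n\log n$ of [Che23] is thus necessary up to logarithmic factors. For $d=2$, it can be weakened by a factor of order $(r^2+\log n)\log n$.
- Take $p=L=1$. Then (3) becomes $r\gtrsim(n^2/\log n)^{1/3}$ for $d=1$, and $r\gtrsim(n/\log n)^{1/4}$ for $d=2$. Below these radii the loss can be polynomial. For example, if $d=1$ and $r\asymp n^{2/5}$, then $\varepsilon_{\mathsf{CR}}\to0$, while the error of the MLE at the linear scores has order $n^{1/5}$.

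### 3.3 Proof of Theorem 1

We prove a slightly more general statement, which is needed for Theorem 2. Fix $t\in[0,1]$, and let $\Delta=\Delta^t(y)$ solve
$$\Phi(\Delta)=tH\xi.$$
Assuming (6) for this $\Delta$, we prove (i)–(iii) with $t\xi$ in place of $\xi$, and with $t^2/2$ in place of $1/2$ in (7).

All constants below are independent of $t$ and of $A$, which is chosen last. We repeatedly use $\rho\le\eta^2/A^2$ and $\mathrm e^{-\tau}=\delta\rho/n$.

**Step 1: the effect of one comparison.** Call $y$ *regular* if $\|\Delta(y)\|_E\le6\eta$. Two outcome vectors are *neighbors* if they differ in one comparison. Fix $a\perp\mathbf 1$ with $\|a\|_*=1$, and put
$$X=\frac{a^\top(\Delta-t\xi)}\eta.$$

**Lemma 3.** If $y$ is regular, then $\Delta$ exists at every neighbor of $y$. Moreover, at $y$,
$$\|\partial_\alpha\Delta\|_E\le CR_\alpha,\qquad\max_e\Gamma(\nabla_e\Delta)\le C\rho,\tag{9}$$
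$$\Gamma(X)\le C,\qquad|\partial_\alpha X|\le C\sqrt\rho,\qquad|X|\le C\|\xi\|_H.\tag{10}$$

*Proof.* Flipping $y_\alpha$ changes the right side of the equation by $\pm tb_\alpha$. Make this change gradually, and let $u$ be the solution after a fraction $h\in[0,1]$ of it.

If $\|u-\Delta(y)\|_E\le1$, then Lemma 1(a) gives $u-\Delta(y)=\pm ht\widetilde H^\dagger b_\alpha$, with conductances within a factor $\mathrm e^7$ of $w$. The maximum principle then yields $\|u-\Delta(y)\|_E\le \mathrm e^7R_\alpha<1$. By Lemma 1(b), this distance is continuous in $h$. It starts at zero and never equals one, so it stays below one. This proves existence and the first bound in (9).

Write $u_\alpha=\partial_\alpha\Delta=tH_\alpha^\dagger b_\alpha$, where $H_\alpha$ is the Laplacian from Lemma 1(a). By comparison, $\|u_\alpha\|_H^2\le C\rho$. Let $\widehat H$ be the Jacobian of $\Phi$ at $\Delta(y)$, and put $v=\widehat H^\dagger a$, so that $\|v\|_H\le C$. Then
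$$a^\top u_\alpha=t\,v^\top b_\alpha+q_\alpha,\qquad q_\alpha=v^\top(\widehat H-H_\alpha)u_\alpha.$$
By (4), the conductances of $\widehat H$ and $H_\alpha$ on an edge $f$ differ by at most $Cw_f|\nabla_fu_\alpha|$. The Cauchy-Schwarz inequality gives
$$q_\alpha^2\le C\Big(\sum_fw_f|\nabla_fv|(\nabla_fu_\alpha)^2\Big)^2\le C\rho\sum_fw_f(\nabla_fv)^2(\nabla_fu_\alpha)^2.\tag{11}$$

Let $\Gamma_{\max}=\max_f\Gamma(\nabla_f\Delta)$. Summing (11) with weights $z_\alpha$ gives $\sum_\alpha z_\alpha q_\alpha^2\le C\rho\Gamma_{\max}$. Also $\sum_\alpha z_\alpha(v^\top b_\alpha)^2=\|v\|_H^2$. Therefore
$$\Gamma(a^\top\Delta)\le C+C\rho\Gamma_{\max}.$$
This holds for every unit contrast. Taking $a=b_f/\sqrt{R_f}$ gives $\Gamma_{\max}\le C\rho+C\rho^2\Gamma_{\max}$. Since $\rho$ is small, (9) follows. Returning to (11), we obtain
$$\sum_\alpha z_\alpha q_\alpha^2\le C\rho^2,\qquad q_\alpha^2\le C\rho^3.$$

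Next, $\eta\,\partial_\alpha X=t\,b_\alpha^\top v'+q_\alpha$, where
$$v'=v-H^\dagger a=H^\dagger(H-\widehat H)v.$$
The conductances of $H$ and $\widehat H$ differ by at most $C\eta w_f$, so $\|v'\|_H\le C\eta$. Hence $\sum_\alpha z_\alpha(b_\alpha^\top v')^2\le C\eta^2$ and $|b_\alpha^\top v'|\le C\eta\sqrt\rho$. As $\rho\le\eta$, the first two bounds in (10) follow.

Finally, Lemma 1(a), applied to $0$ and $\Delta$, gives $\widetilde H\Delta=tH\xi$ with $\mathrm e^{-6\eta}\le\widetilde w_f/w_f\le\mathrm e^{6\eta}$. So $\|\Delta\|_H\le C\|\xi\|_H$, and
$$\|\Delta-t\xi\|_H=\|H^\dagger(H-\widetilde H)\Delta\|_H\le C\eta\|\xi\|_H.$$
This gives the last bound in (10). ∎

**Step 2: a cutoff with a small gradient everywhere.** Define the soft maximum
$$\Psi(u)=\rho\log\sum_e2\cosh(\nabla_eu/\rho).$$
Since $2|E|\le n^2$ and $2\rho\tau\le\eta$, we have $\|u\|_E\le\Psi(u)\le\|u\|_E+\eta$. Let $Z=\min\{\Psi(\Delta),5\eta\}$, with $Z=5\eta$ when $\Delta$ does not exist. We claim that, at *every* $y$,
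$$\Gamma(Z)\le C\rho,\qquad|\partial_\alpha Z|\le CR_\alpha.\tag{12}$$

Suppose first that $y$ is regular. Let $\pi$ be the probability vector on $E$ proportional to $\cosh(\nabla_e\Delta(y)/\rho)$. Along the segment from $\Delta(y)$ to its value at a neighbor, these weights change by a bounded factor, by (9). Differentiating $\Psi$ along the segment gives
$$|\partial_\alpha Z|\le C\sum_e\pi_e|\nabla_e\partial_\alpha\Delta|.$$
The vector $\pi$ does not depend on $\alpha$. Jensen's inequality and (9) therefore give (12).

Suppose next that $y$ is not regular. A neighbor with $Z<5\eta$ would be regular, and (9) would then give $\|\Delta(y)\|_E\le5\eta+C\rho\le6\eta$, a contradiction. So $Z=5\eta$ at $y$ and at all its neighbors, and (12) is trivial.

Put $T=\eta/\sqrt\rho$, so that $A\sqrt\tau\le T\le\rho^{-1/2}$. By Lemma 2,
$$\mathbb P(|Z-\mathbb EZ|\ge\eta/2)\le2\mathrm e^{-cT^2}\le \mathrm e^{-10\tau}<\delta.$$
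Hypothesis (6) gives $\mathbb P(Z\le2\eta)\ge\delta$. Hence $\mathbb EZ\le5\eta/2$, and so $\mathbb P(Z\ge3\eta)\le \mathrm e^{-10\tau}$.

Define the cutoff $\chi=\min\{1,\,5-Z/\eta\}\in[0,1]$. If $\chi>0$, then $\|\Delta\|_E<5\eta$. If $Z(y)<3\eta$, then $\chi=1$ at $y$ and at all its neighbors. Thus
$$\mathbb P(\chi<1)\le \mathrm e^{-10\tau},\qquad\Gamma(\chi)\le\frac C{T^2},\qquad|\partial_\alpha\chi|\le\frac{CR_\alpha}\eta\mathbb 1\{Z\ge3\eta\}.\tag{13}$$
Write $\widetilde{\mathbb E}F=\mathbb E[\chi F]/\mathbb E\chi$, where products with $\chi$ are zero whenever $\chi=0$. We define
$$\beta=\widetilde{\mathbb E}\Delta.$$
By convexity, $\|\beta\|_E\le5\eta$.

**Step 3: every contrast concentrates.** Let $[\,\cdot\,]_T$ denote clipping to $[-T,T]$. By continuity, there is a real number $\mu$ for which
$$F=\chi\,[X-\mu]_T$$
has mean zero. At a nonregular $y$, all differences $\partial_\alpha F$ vanish. At a regular $y$,
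$$|\partial_\alpha F|\le|\partial_\alpha X|+T|\partial_\alpha\chi|.$$
By (10) and (13), $\Gamma(F)\le C$ and $|\partial_\alpha F|\le C\sqrt\rho$ everywhere.

Apply Lemma 2 with $u=\sqrt{30h}$, where $0<h\le10\tau$. For large $A$, the resulting threshold $C\sqrt h$ is below $T$. Therefore
$$\mathbb P\big(\chi<1\ \text{ or }\ |X-\mu|>C\sqrt h\big)\le3\mathrm e^{-h}.\tag{14}$$

We also need a second moment. By independence, the inequality $\mathbb E\epsilon_\alpha^4\le z_\alpha$, and Foster's identity,
$$\mathbb E\|\xi\|_H^2=n-1,\qquad\mathbb E\|\xi\|_H^4\le\sum_\alpha z_\alpha R_\alpha^2+3(n-1)^2\le4n^2.$$
The event $\|\xi\|_H\le2\sqrt n$ has probability at least $3/4$, so it meets the complement of the event in (14) with $h=2$. The last bound in (10) then gives $|\mu|\le C\sqrt n$.

Now split according to the event in (14) with $h=10\tau$. On its complement, integrate the tail bound (14). On the event itself, use $|X|\le C\|\xi\|_H$ and the Cauchy-Schwarz inequality. This gives
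$$\widetilde{\mathbb E}(X-\mu)^2\le C+Cn\mathrm e^{-5\tau}\le C.\tag{15}$$

The variable $a^\top\xi$ has mean zero and variance one, and $|a^\top\xi|\le\|\xi\|_H$. By (13) and the Cauchy-Schwarz inequality,
$$|\widetilde{\mathbb E}\,a^\top\xi|\le C\mathrm e^{-5\tau}\le C\eta,\qquad|\widetilde{\mathbb E}(a^\top\xi)^2-1|\le Cn\mathrm e^{-5\tau}\le C\eta.\tag{16}$$
Since (15) gives $|\widetilde{\mathbb E}X-\mu|\le C$, we obtain
$$\frac{a^\top(\Delta-\beta-t\xi)}\eta=X-\widetilde{\mathbb E}X-\frac t\eta\widetilde{\mathbb E}\,a^\top\xi=X-\mu+O(1).\tag{17}$$
Together with (14), this proves (ii).

The independent summands of $a^\top\xi$ are bounded by $\sqrt\rho$. For $h\le10\tau$, Bernstein's inequality gives $\mathbb P(|a^\top\xi|>C\sqrt h)\le2\mathrm e^{-h}$. Combine this with (ii), take $h=\log(4n^2/\delta)$, and apply a union bound over all pairs. This proves (i).

**Step 4: the equation for the bias.** Put $\zeta_e=\nabla_e(\Delta-\beta)$. Apply (15)–(17) with $a=b_e/\sqrt{R_e}$. The triangle inequality in $L^2$ gives
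$$\widetilde{\mathbb E}\zeta_e=0,\qquad\widetilde{\mathbb E}\zeta_e^2=(t^2+O(\eta))R_e.$$
On $\{\chi>0\}$, expand $\sigma(x_e+\nabla_e\Delta)$ about $x_e+\nabla_e\beta$. The intermediate point is within $5\eta$ of $x_e$, so (4) gives
$$\sigma(x_e+\nabla_e\Delta)=\sigma(x_e+\nabla_e\beta)+\sigma'(x_e+\nabla_e\beta)\zeta_e-\tfrac12\sigma'(x_e)\big(\tanh(x_e/2)+O(\eta)\big)\zeta_e^2.$$
Averaging, we find
$$\widetilde{\mathbb E}\Phi(\Delta)=\Phi(\beta)-\sum_ew_e\Big(\frac{t^2}2R_e\tanh(x_e/2)+O(\eta R_e)\Big)b_e.$$
On the other hand, the equation defining $\Delta$ and identity (5) give
$$\widetilde{\mathbb E}\Phi(\Delta)=\frac t{\mathbb E\chi}\sum_\alpha z_\alpha\,\mathbb E[\partial_\alpha\chi]\,b_\alpha=\sum_ew_e\,O(\eta R_e)\,b_e.$$
Here we used $|\mathbb E\,\partial_\alpha\chi|\le CR_\alpha \mathrm e^{-10\tau}/\eta\le C\eta R_\alpha$, which follows from (13). Comparing the last two displays proves (iii). ∎

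### 3.4 Proof of Theorem 2 and Corollary 1

**Step 1: bounds on the bias.** Suppose that (6) holds for $\Delta^t$, for some $t\in[0,1]$. Let $\beta$ be the vector constructed in Section 3.3, so that $\Phi(\beta)=\sum_ew_es_eb_e$ with $|s_e|\le C_1R_e$. We show that each condition gives the stated bound on $\beta$, and in particular $\|\beta\|_E\le1/2$.

Under (a), consider the map
$$u\mapsto H^\dagger\sum_fw_f\big(s_f-\varphi_f(u)\big)b_f.$$
By Lemma 1(c) and linear response, it sends the compact convex set $\{u\perp\mathbf 1:|\nabla_eu|\le K_e\text{ for all }e\}$ into itself. Brouwer's theorem gives a fixed point $u$, which satisfies $\Phi(u)=\Phi(\beta)$. By injectivity, $u=\beta$. Linear response now gives the bound for all pairs.

Under (b), Lemma 1(a) and $\|\beta\|_E\le5$ give $\beta=\widetilde H^\dagger\sum_fw_fs_fb_f$, with conductances within a factor $\mathrm e^5$ of $w$. Therefore $|\beta_k-\beta_\ell|\le \mathrm e^5C_1\Lambda_{k\ell}$.

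Under (c), the map $\Phi$ is odd. Reversing all outcomes preserves their law, preserves $\chi$, and changes the sign of $\Delta^t$. Therefore $\beta=0$.

**Step 2: continuity in the noise level.** Consider the median
$$m(t)=\min_{S:\ \mathbb P(S)\ge1/2}\ \max_{y\in S}\|\Delta^t(y)\|_E.$$
The sample space is finite, so Lemma 1(b) shows that $m:[0,1]\to[0,\infty]$ is continuous. Also $m(0)=0$.

Suppose that $m(t)=1$ for some $t$. Then (6) holds for $\Delta^t$ with $\eta=1$. By Step 1 and part (i) for $\Delta^t$, with probability at least $1-\delta>1/2$,
$$\|\Delta^t\|_E\le\tfrac12+C\sqrt{\rho\tau}\le\tfrac12+C/A<1.$$
This contradicts $m(t)=1$. Hence $m(1)<1$, which gives (6) with $\eta=1$ and proves Theorem 2. ∎

**Step 3: proof of Corollary 1.** Put $g=\kappa_E\log(n/\delta)\ge1$ and $K_e=B_e/(2g)\le1/2$. Since $B_e\le1$, we have $\rho\log(n/\delta)\le C_0^{-2}$. So $A\sqrt{\rho\tau}\le1$ for large $C_0$.

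Since $\sigma'\le1/4$, condition (1) gives $\sum_f|I_f^{k\ell}|B_f^2\le Q_{k\ell}/4$. If $C_0^2\ge4C_1$, then $C_1R_f+K_f^2\le B_f^2/(2g)$. Thus
$$\sum_f|I_f^{k\ell}|(C_1R_f+K_f^2)\le\frac{Q_{k\ell}}{8g}.$$
On an edge $e$, the right side is at most $K_e$. Theorem 2(a) and Theorem 1(i) now give the error bound.

Finally, the maximum principle gives $|b_f^\top H^\dagger b_e|\le R_f$, and hence
$$R_e=\sum_f|I_f^e|\,|b_f^\top H^\dagger b_e|\le\sum_f|I_f^e|R_f.$$
If $B_f^2=C_0^2gR_f$ on all edges, then $B_e^2\le\sum_f|I_f^e|B_f^2\le Q_e/4\le B_e$. So $B_e\le1$. ∎

### 3.5 Proof of Theorem 3

Let $\overline H$ be the expectation of $H$ over the random graph. The geometric estimates that we need are collected in the next lemma, proved in Appendix A.2.

**Lemma 4.** Fix $0<\nu\le1/2$, and let $C_2$ be large in terms of $\nu$. With probability $1-O(n^{-10})$, the graph has the following properties, with constants independent of $\nu$.

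1. $(1-\nu)\overline H\preceq H\preceq(1+\nu)\overline H$.
2. $R_e\asymp1/D$ for all edges, and $\Omega_{k\ell}\log n\le C\varepsilon_{\mathsf{CR}}^2$ for all pairs.
3. $\Lambda_{k\ell}\le C(\log n+M)/D$ for all pairs. If $d=1$, then also $\Lambda_e\le C(\log n)/D$ for all edges.

Condition on such a graph, and take $\delta=n^{-10}$. By enlarging $C_2$, we can make $\rho\tau$ smaller than any prescribed constant.

**The upper bound.** In both cases of part (i), Lemma 4 verifies criterion (b) of Theorem 2. That theorem bounds $\operatorname{osc}(\beta)$, and Theorem 1(i) bounds $\operatorname{osc}(\Delta-\beta)$. The last assertion follows from $(\log n)/D\le\varepsilon_{\mathsf{CR}}$. For $d=1$, the same results also give
$$\mathbb P\Big(\|\Delta\|_E\le C\sqrt{(\log n)/D}\Big)\ge1-\delta.\tag{18}$$

**The lower bound.** Let $\eta\le1/10$ be a small constant, to be chosen below. If (6) fails, then $\operatorname{osc}(\Delta)>\eta$ with probability at least $1-\delta$. This suffices for $d=2$. For $d=1$, it is ruled out by (18) once $C_2$ is large. So we may assume that Theorem 1 applies. By its part (i), it remains to prove $\operatorname{osc}(\beta)\ge cM/D$.

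Consider the contrast $a=\overline H\theta^\star$, with entries
$$a_i=pL\sum_{j:\ \|i-j\|_1\le r}\sigma'\Big(\frac{i_1-j_1}r\Big)\frac{i_1-j_1}r.$$
The summand is odd in $i_1-j_1$, so $a_i=0$ whenever $r<i_1\le n^{1/d}-r$. At most $2n/M$ nodes remain. Hence
$$\|a\|_1\le CnD/M.\tag{19}$$

We have $|x_e|\le1$ on all edges, and $|x_e|\ge c$ on at least $cnr^d$ edges of the full grid. Together with Lemma 4, this gives $\|\theta^\star\|_H^2\asymp nD$. Put $v=H^\dagger a$. Since $v-\theta^\star=H^\dagger(\overline H-H)\theta^\star$,
$$\|v-\theta^\star\|_H\le C\nu\sqrt{nD}.\tag{20}$$

Let $s_e^0=\frac12R_e\tanh(x_e/2)$. Foster's identity gives $\sum_ew_eR_e^2\le Cn/D$, so
$$\|s^0\|_w+\|s\|_w\le C\sqrt{n/D},\qquad\|s-s^0\|_w\le C\eta\sqrt{n/D}.$$
By (7), Lemma 1(a) and linear response, $\|\beta\|_H\le C\|s\|_w$. Lemma 1(c) then gives
$$\|\varphi(\beta)\|_w\le5\eta\|\beta\|_H\le C\eta\sqrt{n/D}.$$
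These bounds, (20) and the Cauchy-Schwarz inequality yield
$$a^\top\beta=v^\top H\beta=\sum_ew_e(\nabla_ev)\big(s_e-\varphi_e(\beta)\big)\ge\sum_ew_ex_es_e^0-C(\nu+\eta)n.$$
For $|x|\le1$ we have $x\tanh(x/2)\ge cx^2$. As $R_e\ge c/D$, the last sum is at least $c\|\theta^\star\|_H^2/D\ge cn$.

Choose $\nu$ and $\eta$ small enough that $a^\top\beta\ge cn$, and then choose $C_2$. Since $a\perp\mathbf 1$, inequality (19) gives
$$\operatorname{osc}(\beta)\ge\frac{a^\top\beta}{\|a\|_1}\ge\frac{cM}D.\qquad∎$$

## 4 Discussion

Once the edge resistances are small and the MLE is accurate on the edges, its random error is governed by effective resistance alone. Any further loss is a deterministic bias, which on grids accumulates in proportion to distance.

Three questions remain open here. First, for two-dimensional grids with $D\ll M$, we prove inconsistency but do not determine the order of the error. Second, our lower bound uses the linear scores from the experiments of [Che23]. These have bounded $\kappa_E$ but a growing global range, and we have not determined the worst case on grids under a bounded global range. Third, $\beta$ depends on $\theta^\star$, so confidence intervals based on (8) require an estimate of it.

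## A Deferred proofs

### A.1 Proof of Lemma 2

Let $0<s\le1/(\gamma\sqrt\rho)$ and $f=\mathrm e^{sF}$. A subscript $\alpha$ denotes integration over $y_\alpha$ only. The two values of $f$ in that coordinate differ by a factor of at most $\mathrm e$. Using $\log x\le x-1$ and the mean value theorem, we get, at either value of $y_\alpha$,
$$\operatorname{Ent}_\alpha(f)\le\frac{\operatorname{Var}_\alpha(f)}{\mathbb E_\alpha f}=\frac{z_\alpha(\partial_\alpha f)^2}{\mathbb E_\alpha f}\le \mathrm e^2s^2z_\alpha(\partial_\alpha F)^2f.$$
Subadditivity of entropy [BLM13] states that $\operatorname{Ent}(f)\le\sum_\alpha\mathbb E\operatorname{Ent}_\alpha(f)$. Thus $\operatorname{Ent}(f)\le \mathrm e^2s^2\gamma^2\,\mathbb Ef$.

Equivalently, the derivative of $s^{-1}\log\mathbb E\mathrm e^{sF}$ is at most $\mathrm e^2\gamma^2$. Integrating gives $\log\mathbb E\mathrm e^{s(F-\mathbb EF)}\le \mathrm e^2\gamma^2s^2$. Apply Markov's inequality with $s=u/(2\mathrm e^2\gamma)$, and note that $4\mathrm e^2<30$. The same argument applies to $-F$. ∎

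### A.2 Proof of Lemma 4

Call $U\subseteq V$ a *window* if $U=V$, or if $d=1$ and $U$ is an interval with at least $\max\{r,2\}$ nodes. There are at most $n^2$ windows, and each induces a grid $G[U]$. Since $\kappa_E\le3$, all conductances below have order $L$.

**Effective resistances.** Consider the full grid ($p=1$) with unit conductances. By [Che23, Lemma 2], its edges have effective resistance $O(r^{-d})$. All its pairs have resistance $O(r^{-1}(n/r^2+1))$ if $d=1$, and $O(r^{-2}((\log n)/r^2+1))$ if $d=2$.

For $p<1$, we argue as in spectral sparsification [SS11]. The matrix Chernoff bound [Tro12] concerns independent positive semidefinite matrices of dimension at most $n$ and norm at most $b$, whose means sum to the identity. It states that their sum is within $\nu$ of the identity with probability at least $1-2n\mathrm e^{-\nu^2/(3b)}$.

Apply this to the edge terms of $H$, conjugated by $(\overline H^\dagger)^{1/2}$. The edge resistance bound gives $b\le C/(r^dp)$. This proves part 1. By a union bound, the same spectral approximation holds in every window.

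In particular, all weighted degrees are at most $CD$, which implies $R_e\ge c/D$. The upper bounds in part 2 follow by comparison with $\overline H$.

**Cuts.** We claim that, for every window $U$ and every nonempty $S\subset U$ with $|S|\le|U|/2$, the conductance between $S$ and $U\setminus S$ is at least
$$cD\min\{|S|,\ r|S|^{1-1/d}\}.\tag{21}$$
By the spectral approximation, it suffices to count edges in the full grid and to prove (21) with $r^d$ in place of $D$.

Split each axis into the smallest possible number of nearly equal intervals of length at most $\lceil r/3\rceil$. There are at least two intervals per axis. The resulting blocks have $\Theta(r^d)$ nodes, and blocks sharing a side are completely joined.

Suppose that $S$ occupies fractions $q$ and $q'$ of two adjacent blocks. The number of cut edges between them has order $r^{2d}\big(q(1-q')+q'(1-q)\big)$. The expression in parentheses is at least $\min\{q,1-q\}$, and it is at least $1/4$ if $q>1/2\ge q'$.

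Let $S'$ be the union of the blocks with $q>1/2$. Summing the first estimate over blocks shows that the cut has at least $cr^d|S\triangle S'|$ edges. This proves the claim if $|S\triangle S'|\ge|S|/2$.

Otherwise, both $S'$ and its complement have at least $|S|/2$ nodes. In a box $\{1,\dots,m\}^d$, a cut whose smaller side has $j$ points contains at least $cj^{1-1/d}$ nearest-neighbor edges [BoL91]. So at least $c(|S|/r^d)^{1-1/d}$ adjacent pairs of blocks are separated by $S'$. Each such pair contributes at least $cr^{2d}$ cut edges. This proves (21).

**Total current in a window.** Fix conductances $\widetilde w$ within a factor $\mathrm e^5$ of $w$. They satisfy (21), and their weighted degrees are at most some $D'\le CD$. Let $v$ and $\widetilde I$ be the voltages and currents of the unit flow from $k$ to $\ell$.

Order $V$ by decreasing voltage, and let $S_j$ consist of the first $j$ nodes of $U$. Let $g_j\ge0$ be the voltage gap between the $j$-th and $(j+1)$-th nodes of $U$. Within $G[U]$, let $W_{ij}$ be the conductance of the edges that cross both cuts $S_i$ and $S_j$, and put $W_j=W_{jj}$. By telescoping and the level-cut property,
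$$\sum_{e\subset U}|\widetilde I_e|=\sum_jg_jW_j,\qquad\sum_jg_jW_{ij}\le1\quad\text{for every }i.\tag{22}$$

Suppose that $j\le i\le j+W_j/(2D')$. Then $i<|U|$, because $W_j\le D'(|U|-j)$. The nodes of $S_i\setminus S_j$ have total degree at most $W_j/2$, so $W_{ij}\ge W_j/2$ and $W_i\le3W_j/2$. Summing over these $i$ gives
$$\sum_i\frac{W_{ij}}{W_i}\ge\frac{W_j}{6D'}.$$
Divide the inequality in (22) by $W_i$ and sum over $i$. Using (21), we obtain
$$\sum_{e\subset U}|\widetilde I_e|\le6D'\sum_{i=1}^{|U|-1}\frac1{W_i}\le C\sum_{j\le|U|/2}\Big(\frac1j+\frac1{rj^{1-1/d}}\Big)\le C\Big(\log n+\frac{|U|^{1/d}}r\Big).\tag{23}$$
Taking $U=V$ and using $R_e\le C/D$ proves the first bound in part 3.

**Localization for $d=1$.** Let $(k,\ell)$ be an edge with $k<\ell$. We use a standard energy-decay argument of Saint-Venant type. For $m\ge\ell$, let $\mathcal E(m)$ be the sum of $\widetilde w_e(\nabla_ev)^2$ over edges with both endpoints larger than $m$.

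Suppose that $m+2r\le n$, and take the window $U=\{m+1,\dots,m+2r\}$. Let $\mathcal E_U$ be the energy of $v$ in $G[U]$, and let $\bar v$ be the mean of $v$ on $U$. By (21), the edge expansion of $G[U]$ is some $\phi\ge cD$. Cheeger's inequality bounds its spectral gap below by $\phi^2/(2D')\ge cD$. Thus
$$D\sum_{j\in U}(v_j-\bar v)^2\le C\mathcal E_U.$$

Test the equation $\widetilde Hv=\mathbf e_k-\mathbf e_\ell$ against the vector with entries $(v_j-\bar v)\mathbb 1\{j>m+r\}$. This gives
$$\mathcal E(m+r)=-\sum_{i\le m+r<j}\widetilde w_{ij}(v_j-v_i)(v_j-\bar v)\le C\mathcal E_U.$$
The last step is the Cauchy-Schwarz inequality, since every edge in the sum lies in $U$.

We also have $\mathcal E(m+2r)\le\mathcal E(m+r)$ and $\mathcal E_U\le\mathcal E(m)-\mathcal E(m+2r)$. Therefore
$$\mathcal E(m+2r)\le(1-c)\,\mathcal E(m).$$
This inequality is trivial when $m+2r>n$.

The total energy is at most $Cn/L$, and the total conductance is at most $Cn^2L$. Take $J=\lceil C\log n\rceil$ with $C$ large. By the Cauchy-Schwarz inequality, the edges to the right of $\ell+2rJ$ carry total absolute current at most one. By symmetry, so do the edges to the left of $k-2rJ$. All other edges lie in a window with $O(r\log n)$ nodes, where (23) bounds the total current by $C\log n$. Multiplying by $\rho\le C/D$ completes the proof. ∎

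## B Miscellaneous results

**Example 1 (small resistances do not imply (6)).** Join two nodes $k,\ell$ of equal score by one edge and by $m$ internally disjoint paths of $3m$ edges each, so that $n\asymp m^2$. Orient each path from $k$ to $\ell$, and let its gaps $x_e$ repeat the pattern $1,1,-2$. Use $L$ comparisons per edge, where $C\log n\le L\le cm$. Then $\rho\asymp1/L$.

Suppose that (6) holds with $\delta=n^{-10}$ and a small constant $\eta$. By (7), Lemma 1(a) and linear response,
$$\beta_k-\beta_\ell=\sum_e\widetilde I_e^{k\ell}\,\widetilde s_e,\qquad\widetilde s_e=\frac{w_e}{\widetilde w_e}s_e,\qquad\widetilde w_e=(1+O(\eta))w_e.$$
On a path edge, $R_e=(1+O(1/m))/w_e$. Since $\tanh(x/2)/(2\sigma'(x))=\sinh x$, the sum of $\widetilde s_e$ along each path is
$$\frac mL\big(2\sinh1-\sinh2+O(\eta+1/m)\big)\le-\frac mL.$$

The current is positive and constant along each path. The paths together carry a constant fraction of the unit current, because their joint conductance has order $L$. The direct edge contributes $O(1/L)$. Hence $|\beta_k-\beta_\ell|\gtrsim m/L$, which contradicts $\|\beta\|_E\le5\eta$ when $c$ is small.

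So (6) fails. With probability at least $1-n^{-10}$, the MLE errs by more than $\eta$ on some edge, even if that edge was sampled on the order of $\sqrt n$ times.
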